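# On the Deterministic Approximation of Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Determinantal Accuracy from $O(nk)$ Entries & the Optimality of the Nyström Extension**

## Outline

1. **Introduction: Spectral Methods Without Randomness**
   - Sampling versus sorting
   - The main results
2. **Nyström Approximation and Multi-Index Selection by Thinning**
   - Summarizing a kernel from small principal submatrices
   - Matching determinantal sampling deterministically
   - Optimality for every spectrum and every norm
3. **Algorithmic Implementation**
   - The thinning algorithm
   - Cost and limitations

## 1 Introduction: Spectral Methods Without Randomness

### What Must a Deterministic Rule Give Up?
*Sampling versus sorting*

Let $G$ be an $n\times n$ symmetric positive semi-definite (SPSD) kernel with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le k<n$. Write $G_k$ for its best rank-$k$ approximation, $\tau_k=\sum_{i>k}\lambda_i$ for its tail, and $e_j$ for the $j$-th elementary symmetric polynomial of its eigenvalues.

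A multi-index $I\subset\{1,\dots,n\}$ defines the Nyström approximation $\tilde G_I=G_{:,I}\,G_I^{+}\,G_{I,:}$. Wolfe and Belabbas [1] give two rules for choosing $I$ with $|I|=k$.

- **Sampling.** Draw $I$ with probability proportional to $\det G_I$. Their argument (see also [2]) gives
$$\mathbb E\|G-\tilde G_I\|_F\le \mathbb E\operatorname{tr}(G-\tilde G_I)\le V_k(G):=(k+1)\frac{e_{k+1}}{e_k}\le (k+1)\tau_k .$$
For positive definite $G$, the expected trace error is exactly $V_k(G)$. We set $V_k(G)=0$ if $\operatorname{rank}G\le k$.
- **Sorting.** Take the $k$ largest diagonal entries. This is deterministic and needs only $O(nk)$ entries of $G$, but its error can be positive even when $\tau_k=0$.

This leaves two questions. Can a deterministic rule read as little as sorting and be as accurate as sampling? And could a different reconstruction scheme do better with the same number of entries?

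### A Provably Optimal Deterministic Approximation
*The main results*

- **Sampling can be matched.** For fixed $\varepsilon>0$, a deterministic algorithm reads $O(nk)$ entries and selects exactly $k$ indices with trace error at most $(1+\varepsilon)V_k(G)$, on every kernel (Theorem 1).
- **No deterministic scheme is better.** Up to constant factors in the error and in the number of entries, one Nyström algorithm is minimax optimal under every bound on the spectrum, in every unitarily invariant norm (Theorem 2).
- **The cost has a closed form.** Let $\varphi(j)$ be the norm of a rank-$j$ orthogonal projector. Approximating $G$ deterministically to within twice $\|G-G_k\|$ takes $\Theta\big(n^2\varphi(k)/\varphi(n)\big)$ entries (Theorem 3).

| Norm | Entries, necessary and sufficient |
|---|---|
| Trace | $nk$ |
| Frobenius | $n^{3/2}k^{1/2}$ |
| Schatten $p$ | $n^{2-1/p}k^{1/p}$ |
| Spectral | $n^2$ |

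Algorithms may choose entries adaptively and use exact real arithmetic. As in [1], a spectral decomposition of order $m$ counts as $O(m^3)$ operations. All implied constants are absolute. The symbol $\|\cdot\|$ denotes any unitarily invariant norm, and $\|\cdot\|_2$ the spectral norm.

## 2 Nyström Approximation and Multi-Index Selection by Thinning

### The Nyström Extension
*The error as a projection cost*

Write $G=X^TX$, with columns $x_1,\dots,x_n\in\mathbb R^n$. These vectors are used only in the analysis. For weights $w_i\ge0$ put
$$C(w)=\sum_i w_i\,x_ix_i^T .$$

- The matrix $C(\mathbf 1)$ has the eigenvalues of $G$.
- The nonzero eigenvalues of $C(w)$ are those of the weighted principal submatrix $(\sqrt{w_iw_j}\,G_{ij})_{i,j\in\operatorname{supp}w}$.
- Let $Q_I$ project onto the orthogonal complement of $\{x_i:i\in I\}$. Then $G-\tilde G_I=X^TQ_IX$, which has the eigenvalues of $Q_IC(\mathbf 1)Q_I$.

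Let $\mathcal Q_r$ be the set of orthogonal projectors of corank at most $r$. By Ky Fan's principle, every SPSD matrix $C$ satisfies
$$\tau_r(C)=\min_{Q\in\mathcal Q_r}\operatorname{tr}QC. \tag{1}$$

**Definition.** Put $M_r(C)=C+\frac{\tau_r(C)}{r}\mathrm{Id}$. An SPSD matrix $C'$ is an *$(r,\eta)$-summary* of $C$ if
$$|\operatorname{tr}Q(C'-C)|\le\eta\operatorname{tr}QC\quad\text{for all }Q\in\mathcal Q_r, \tag{2}$$
$$-\eta M_r(C)\preceq C'-C\preceq\eta M_r(C). \tag{3}$$

**Lemma 1 (Sums and Chains).**

(i) *If $C_j'$ is an $(r,\eta)$-summary of $C_j$ for each $j$, then $\sum C_j'$ is an $(r,\eta)$-summary of $\sum C_j$.*

(ii) *If $C_t$ is an $(r,\eta_t)$-summary of $C_{t-1}$ for $t=1,\dots,T$, then $C_T$ is an $(r,\eta)$-summary of $C_0$, where $1+2\eta=\prod_t(1+2\eta_t)$.*

*Proof.* For (i), add the inequalities, noting that $\sum\tau_r(C_j)\le\tau_r(\sum C_j)$ by (1).

For (ii) it suffices to take $T=2$. From (2), $\operatorname{tr}QC_1\le(1+\eta_1)\operatorname{tr}QC_0$, and hence $\tau_r(C_1)\le(1+\eta_1)\tau_r(C_0)$. With (3) this gives $M_r(C_1)\preceq(1+2\eta_1)M_r(C_0)$. Both conditions therefore hold with $\eta=\eta_1+\eta_2(1+2\eta_1)$. ∎

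By part (i), blocks of data can be summarized separately, without reading any entry that joins two blocks.

### Thinning a Block
*Each point is dropped, kept or doubled*

**Lemma 2 (Signing).** *Let $\sum_{i=1}^m z_iz_i^T\preceq\mathrm{Id}$, let $d=\sum|z_i|^2$, and let $0<\delta\le1$. From the Gram matrix of the $z_i$, one can compute deterministically, in $O(m^3)$ operations, a vector $\sigma\in\{-1,0,1\}^m$ with at most $3d/\delta^2$ zeros such that*
$$\Big\|\sum\sigma_iz_iz_i^T\Big\|_2\le2\delta,\qquad\Big|\sum\sigma_i|z_i|^2\Big|\le\delta\sqrt{3d}.$$

*Proof.* Start from $\sigma=0$, and maintain
$$U_\pm=\delta\,\mathrm{Id}+\sum_{\sigma_i\ne0}(\delta\pm\sigma_i)z_iz_i^T,\qquad s=\sum\sigma_i|z_i|^2,\qquad a_i=z_i^T(U_+^{-1}+U_-^{-1})z_i .$$
Define the potential
$$\Phi=\sum_{i=1}^m a_i+\frac{s^2}{\delta^3}+\frac1\delta\sum_{\sigma_i=0}|z_i|^2 ,$$
which initially equals $3d/\delta$. While some index has $\sigma_i=0$ and $a_i\le\delta$, give it the sign that makes $\Phi$ smaller. We claim that $U_\pm$ stay positive definite and that $\Phi$ never increases.

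Let $U$ be either of $U_\pm$, let $z=z_i$, and let $a=z^TU^{-1}z\le\delta$. The two signs replace $U$ by $U+tzz^T$ with $t=\delta+1$ or $t=\delta-1$. In both cases $1+ta>0$, so positive definiteness is preserved, and
$$(U+tzz^T)^{-1}=U^{-1}-\frac{t}{1+ta}\,U^{-1}zz^TU^{-1}.$$
The two coefficients add up to
$$\sum_{t=\delta\pm1}\frac t{1+ta}=\frac{2\delta-2(1-\delta^2)a}{(1+(\delta+1)a)(1+(\delta-1)a)}\ge0 .$$
Thus the first term of $\Phi$, averaged over the two signs, does not increase.

The second term increases on average by $|z|^4/\delta^3$, and the third decreases by $|z|^2/\delta$. Since $U_++U_-\preceq4\delta\,\mathrm{Id}$, convexity of the matrix inverse gives
$$U_+^{-1}+U_-^{-1}\succeq4(U_++U_-)^{-1}\succeq\delta^{-1}\mathrm{Id}.$$
Hence $|z|^2\le\delta a_i\le\delta^2$, and the decrease covers the increase. One of the two signs is at least as good as the average, which proves the claim.

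At termination every unsigned index has $a_i>\delta$. The inequality $\Phi\le3d/\delta$ then bounds both their number and $|s|$. Positivity of $U_\pm$ gives
$$\mp\sum\sigma_iz_iz_i^T\preceq\delta\Big(\mathrm{Id}+\sum z_iz_i^T\Big)\preceq2\delta\,\mathrm{Id}.$$

The procedure needs only the two $m\times m$ matrices $(z_i^TU_\pm^{-1}z_j)$. They start as $\delta^{-1}$ times the Gram matrix, and each receives at most $m$ rank-one updates. ∎

**Lemma 3 (Thinning).** *Let $w$ have support $B$, with $m=|B|\ge12r$. From $G_B$ one can compute, in $O(m^3)$ operations, weights $w'$ supported on at most $3m/4$ points of $B$ such that $C(w')$ is an $(r,25\sqrt{r/m})$-summary of $C(w)$.*

*Proof.* Write $C=C(w)$, $\theta=\tau_r(C)/r$ and $M=C+\theta\,\mathrm{Id}$. For $i\in B$ put $z_i=\sqrt{w_i}\,(M^+)^{1/2}x_i$. If $K$ is the weighted principal submatrix on $B$, the Gram matrix of the $z_i$ is $K(K+\theta\,\mathrm{Id})^+$. We have $\sum z_iz_i^T\preceq\mathrm{Id}$ and
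$$d=\sum_{\lambda_j(C)>0}\frac{\lambda_j(C)}{\lambda_j(C)+\theta}\le2r ,$$
because the first $r$ terms contribute at most $r$, and so do the others.

Apply Lemma 2 with $\delta=\sqrt{12r/m}$. At least $m/2$ indices receive a sign. After replacing $\sigma$ by $-\sigma$ if necessary, at least $m/4$ have sign $-1$. Set $w_i'=(1+\sigma_i)w_i$. Then
$$C(w')-C=M^{1/2}DM^{1/2},\qquad D=\sum\sigma_iz_iz_i^T ,$$
with $\|D\|_2\le2\delta$ and $|\operatorname{tr}D|\le\delta\sqrt{6r}$. This gives (3) with $\eta=2\delta$.

For (2), take $Q\in\mathcal Q_r$ and put $H=M^{1/2}QM^{1/2}$. This matrix has the eigenvalues of $QMQ=QCQ+\theta Q$. The trace norm of $H-\theta\,\mathrm{Id}$ is therefore at most $\operatorname{tr}QC+r\theta$, and $r\theta\le\operatorname{tr}QC$ by (1). Consequently
$$|\operatorname{tr}Q(C(w')-C)|=|\operatorname{tr}(H-\theta\,\mathrm{Id})D+\theta\operatorname{tr}D|\le(4+\sqrt6)\,\delta\operatorname{tr}QC .$$
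Finally, $(4+\sqrt6)\sqrt{12}<25$. ∎

### Thinning the Whole Kernel
*Small blocks first and last, large blocks in between*

Reducing $n$ points to a few takes about $\log n$ rounds of thinning. Varying the block size keeps this logarithm out of both the error and the cost.

**Lemma 4 (Summary).** *Given an integer $r\ge1$ and $0<\eta\le1$, let $b=\lceil2150^2\,r/\eta^2\rceil$. A deterministic algorithm reads $O(nb)$ entries, performs $O(nb^2)$ operations, and returns weights $w$ with at most $b$ nonzero components such that $C(w)$ is an $(r,\eta)$-summary of $C(\mathbf 1)$.*

*Proof.* Start from $w=\mathbf 1$. While the support has size $N>b$, put
$$u=\min\{n/N,\;N/b\},\qquad m=\lceil bu^{1/3}\rceil ,$$
so that $b\le m\le N$. Cut the support into blocks of between $m$ and $2m-1$ points, and apply Lemma 3 to each.

Every round multiplies $N$ by at most $3/4$. By Lemma 1(i), a round with support size $N_t$ produces a summary with parameter
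$$\eta_t\le25\sqrt{r/b}\,\Big[(N_t/n)^{1/6}+(b/N_t)^{1/6}\Big].$$
Summed over $t$, each bracketed term contributes at most $(1-(3/4)^{1/6})^{-1}<21.5$. Hence $\sum\eta_t\le1075\sqrt{r/b}\le\eta/2$, and
$$\prod(1+2\eta_t)\le e^\eta\le1+2\eta .$$
Lemma 1(ii) gives the stated accuracy.

A round reads $O(Nm)=O(b\,n^{1/3}N^{2/3})$ entries and performs $O(Nm^2)=O(b^2n^{2/3}N^{1/3})$ operations. Both quantities sum geometrically. ∎

### Deterministic Multi-Index Selection
*As accurate as sampling, on every kernel*

**Theorem 1 (Deterministic Multi-Index Selection).** *Let $0<\varepsilon\le1$. There is a deterministic algorithm that, for every SPSD kernel $G$, reads $O(nk/\varepsilon^2)$ entries, performs $O(nk^2/\varepsilon^4+k^4/\varepsilon^6)$ operations, and returns a multi-index with $|I|=k$ such that*
$$\|G-\tilde G_I\|_F\le\operatorname{tr}(G-\tilde G_I)\le(1+\varepsilon)V_k(G)\le(1+\varepsilon)(k+1)\tau_k .$$

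The quantity $V_k$ depends on the entire spectrum, whereas (2) involves only projectors of small corank. The first step shows that corank $2k$ is enough to control it.

### Proof of the Selection Result I
*A summary preserves the determinantal error*

**Lemma 5 (Determinantal Error).** *If $C$ and $C'$ have rank greater than $k$ and satisfy (2) with $r=2k$, then $V_k(C')\le(1+\eta)V_k(C)$.*

*Proof.* Regard $V=(k+1)e_{k+1}/e_k$ as a function of $n+1$ nonnegative variables $y_0,\dots,y_n$, on the convex cone where $e_k>0$. It is smooth, symmetric and homogeneous of degree one. By the Marcus–Lopes inequality [3], it is also concave.

Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $C$. Let $(g_0,\dots,g_n)$ be the gradient of $V$ at $(0,\lambda_1,\dots,\lambda_n)$. Concavity and homogeneity give
$$V(y)\le\sum_{i=0}^n g_iy_i,\qquad\text{with equality at }y=(0,\lambda). \tag{4}$$
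Since $V\ge0$, letting $y_i\to\infty$ shows that $g_i\ge0$. Exchanging coordinates $0$ and $i$ of $(0,\lambda)$ in (4) shows that $g_i\le g_0$ if $\lambda_i>0$. If $\lambda_i=0$, then $g_i=g_0$ by symmetry.

Put $\rho=e_{k+1}e_{k-1}/e_k^2$. At $(0,\lambda)$ we have $\partial_0e_j=e_{j-1}$ and $\sum_{i=1}^n\partial_ie_j=(n-j+1)e_{j-1}$, whence
$$g_0=(k+1)(1-\rho),\qquad\sum_{i=1}^ng_i=(k+1)\big[(n-k)-(n-k+1)\rho\big].$$
Newton's inequality gives $\rho\le k/(k+1)$, so $g_0\ge1$. Therefore
$$\sum_{i=1}^n\Big(1-\frac{g_i}{g_0}\Big)=(k-1)+\frac{k+1}{g_0}\le2k .$$
It follows that $(g_i/g_0)_{i=1}^n$ is a convex combination of $0/1$ vectors with at most $2k$ zeros. So $F=\sum_{i=1}^ng_iu_iu_i^T$ is a nonnegative combination of members of $\mathcal Q_{2k}$.

By Schur's theorem, the vector $c=(u_i^TC'u_i)_i$ is a convex combination of permutations of the spectrum of $C'$. Using concavity, then (4), then (2),
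$$V_k(C')\le V(0,c)\le\operatorname{tr}FC'\le(1+\eta)\operatorname{tr}FC=(1+\eta)V_k(C).\qquad∎$$

### Proof of the Selection Result II
*Choosing $k$ indices from the summary*

Run Lemma 4 with $r=2k$ and $\eta=\varepsilon/3$. Write $C=C(\mathbf 1)$ and $C'=C(w)$. Read the weighted principal submatrix $K$ on $\operatorname{supp}w$, whose order is at most $\min\{n,b\}$.

If $\operatorname{rank}K\le k$, choose $I$ of size $k$ containing a column basis of $K$. Then $\operatorname{tr}Q_IC'=0$, and (2) shows that the error is zero.

Otherwise $C$ and $C'$ both have rank greater than $k$. We use the method of conditional expectations, following Deshpande and Rademacher [4]. For $K_{ii}>0$, let $K/i$ be the Schur complement of that entry. Counting principal minors gives
$$\sum_iK_{ii}\,e_j(K/i)=(j+1)\,e_{j+1}(K).$$
So $V_k(K)$ is the average of the numbers $V_{k-1}(K/i)$ with weights $K_{ii}e_{k-1}(K/i)$. Pivot on an index minimizing $V_{k-1}(K/i)$, and repeat. Since $V_0$ is the trace, after $k$ pivots we have $\operatorname{tr}Q_IC'\le V_k(C')$. By (2) and Lemma 5,
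$$\operatorname{tr}(G-\tilde G_I)=\operatorname{tr}Q_IC\le\frac{1+\eta}{1-\eta}\,V_k(G)\le(1+\varepsilon)V_k(G).$$

Each pivot costs $O(b^3)$ operations. Indeed, if $K=U\operatorname{diag}(\kappa)U^T$, then
$$K_{ii}\,e_j(K/i)=\sum_lU_{il}^2\,\kappa_l\,e_j(\kappa_{-l}),$$
where $\kappa_{-l}$ omits the $l$-th eigenvalue. Both sides are the coefficient of $t^{j+1}$ in $\det(\mathrm{Id}+tK)\,[tK(\mathrm{Id}+tK)^{-1}]_{ii}$. ∎

**The factor $1+\varepsilon$ in the trace bound cannot be removed.** Take $k=1$ and $G=n^2\mathbf 1\mathbf 1^T+\mathrm{Id}$. Suppose an algorithm returns $\{i\}$ while leaving unread a symmetric pair of off-diagonal entries outside row and column $i$. Add $1$ to both entries.

The new kernel is SPSD, and the algorithm's trace error is still greater than $2(n-1)-1/n$. Testing (1) with $Q=\mathrm{Id}-\mathbf 1\mathbf 1^T/n$ shows that now $2\tau_1\le2(n-1)-4/n$. Guaranteeing trace error $2\tau_1$ therefore requires $\binom{n-1}2$ entries.

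### Is There a Better Reconstruction Scheme?
*Optimality for every spectrum and every norm*

For a sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$, let $\mathcal K(\lambda)$ be the set of SPSD kernels with $\lambda_i(G)\le\lambda_i$ for all $i$. Define the clipped spectrum
$$\Lambda^{[k]}=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad\mu_i=\min\{\lambda_i,\ \tau_k(\lambda)/k\}.$$

**Theorem 2 (Optimality of the Nyström Extension).**

(a) *A deterministic algorithm reads $O(nk)$ entries, performs $O(nk^2)$ operations, and returns $I$ with $|I|=O(k)$ and*
$$\|G-\tilde G_I\|_2\le\tau_k(G)/k .$$
*For every $\lambda$ with $G\in\mathcal K(\lambda)$ and every unitarily invariant norm, $\|G-\tilde G_I\|\le\|\Lambda^{[k]}\|$.*

(b) *Let $n\ge6$, and fix $\lambda$ and a unitarily invariant norm. Suppose a deterministic algorithm reads at most $nk/40$ entries and outputs an arbitrary matrix $\hat G$. Then for some $G\in\mathcal K(\lambda)$,*
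$$\|G-\hat G\|\ge\tfrac1{80}\|\Lambda^{[k]}\| .$$

The algorithm in (a) knows neither $\lambda$ nor the norm. The algorithm in (b) may know both, and neither its running time nor the rank of its output is restricted.

### Proof of the Optimality Result I
*The upper bound*

Run Lemma 4 with $r=k$ and $\eta=1/2$, and let $I=\operatorname{supp}w$. From (3),
$$C(\mathbf 1)\preceq2C(w)+\frac{\tau_k(G)}{k}\,\mathrm{Id}.$$
Since $Q_IC(w)=0$, the spectral bound follows. We also have $0\preceq G-\tilde G_I\preceq G$. Hence $\lambda_i(G-\tilde G_I)\le\mu_i$ for every $i$, which proves (a). ∎

### Proof of the Optimality Result II
*An adversary that colors the indices*

Let $T=\sum\mu_i$, and assume $T>0$, as otherwise there is nothing to prove. We have $T\ge(k+1)\mu_1$. Indeed, either $\mu_1=\dots=\mu_{k+1}=\tau_k/k$, or no term after the $k$-th is clipped and those terms sum to $\tau_k\ge k\mu_1$.

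Put $\gamma=T/(10n)$, and give *color* $i\in\{1,\dots,n\}$ the *capacity* $c_i=\lfloor\mu_i/\gamma\rfloor$. Then
$$\sum_ic_i\ge9n,\qquad c_1\le\frac{10n}{k+1}\le5n,\qquad\sum_{i\text{ even}}c_i\ge\frac12\sum_{i\ge2}c_i\ge2n .$$

A coloring of the indices that respects the capacities, together with signs $s_p=\pm1$, defines a kernel:
$$G_{pq}=\begin{cases}\gamma s_ps_q&\text{if $p$ and $q$ have the same color,}\\0&\text{otherwise.}\end{cases}$$
Color $i$ contributes one eigenvalue, of size at most $\gamma c_i\le\lambda_i$. So every such kernel lies in $\mathcal K(\lambda)$.

The adversary answers every diagonal query with $\gamma$. The distinct off-diagonal queries form a graph on the indices. Put $\Delta=\lceil k/10\rceil$. A new query $\{p,q\}$ is handled in two steps.

1. If the query would raise the degree of an uncolored endpoint to $\Delta$, first color that endpoint. Use an even color that is not full and is not carried by any of its earlier neighbors.
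2. Answer $\gamma$ if $p$ and $q$ now have the same color, and $0$ otherwise.

Step 1 is always possible. The neighbors' colors have total capacity at most $(\Delta-1)c_1<n$. The full colors have total capacity less than $n$. The even colors have total capacity at least $2n$. The rule also respects every earlier answer of $0$.

After at most $nk/40$ queries, at most $2(nk/40)/\Delta\le n/2$ indices are colored. Every uncolored index has degree less than $\Delta$, and all its off-diagonal answers are $0$.

### Proof of the Optimality Result III
*Two distant kernels with the same answers*

Put $h=\lceil n/(4\Delta)\rceil$. Since $n\ge6$ and $k<n$, we have $4\Delta<n$, so $h\ge2$. Since $\Delta\le(k+1)/2$, we also have $h\ge c_1/20$.

Go through the odd colors $i=1,3,5,\dots$ for as long as $i\le n$, $c_i\ge2$, and at least $n/4$ indices are uncolored. Give color $i$ to
$$f_i=\min\{c_i,h\}\ge\max\{2,\;c_i/20\}$$
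uncolored indices, no two of which are adjacent. Such a set exists because a graph with at least $n/4$ vertices and degrees less than $\Delta$ has an independent set of size $h$. Then color all remaining indices by the rule in step 1.

Let $G^{(1)}$ have all signs positive. Obtain $G^{(2)}$ by reversing $\lfloor f_i/2\rfloor$ signs in each odd color. No off-diagonal entry within an odd color was read, so both kernels agree with every answer.

The difference $E=G^{(1)}-G^{(2)}$ is block diagonal. The block of color $i$ has exactly two nonzero singular values, both equal to
$$2\gamma\sqrt{\lfloor f_i/2\rfloor\lceil f_i/2\rceil}\ \ge\ \frac{\sqrt8}3\,\gamma f_i\ \ge\ \frac{\mu_i}{32}.$$
Here we used $\gamma c_i\ge\frac23\mu_i$, which holds because $c_i\ge2$. If $t$ odd colors were used, $E$ has rank $2t$, and its $j$-th singular value is at least $\mu_j/32$ for $j\le2t$.

The trace norm of $E$ is at least $T/40$, whichever way the process stopped:

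- If fewer than $n/4$ indices remained uncolored, then $\sum f_i>n/4$. The trace norm is at least $\frac{2\sqrt8}3\gamma\frac n4>T/40$.
- Otherwise $\mu_j<2\gamma$ for all $j>2t$. Then $\sum_{j\le2t}\mu_j\ge T-2\gamma n=\frac45T$, and the trace norm is at least $\frac1{32}\cdot\frac45T=T/40$.

Thus, for every $j$, the $j$ largest singular values of $E$ sum to at least $\frac1{40}(\mu_1+\dots+\mu_j)$. Ky Fan's dominance theorem gives $\|E\|\ge\frac1{40}\|\Lambda^{[k]}\|$. The algorithm outputs the same $\hat G$ for both kernels, so on one of them its error is at least $\|E\|/2$. ∎

### Competing with the Spectral Decomposition
*How many entries does a given accuracy cost?*

**Theorem 3 (Deterministic Complexity).** *Fix a unitarily invariant norm, with $\varphi(j)$ as above, and let $\alpha>1$. A deterministic algorithm finds an SPSD matrix $\hat G$ of rank at most $k$ with $\|G-\hat G\|\le\alpha\|G-G_k\|$ from*
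$$O\Big(nk+\frac{n^2\varphi(k)}{(\alpha-1)\,\varphi(n)}\Big)$$
*entries. Every deterministic algorithm with this error guarantee, whatever the rank of its output, reads in the worst case*
$$\Omega\Big(nk+\frac{n^2\varphi(k)}{\alpha\,\varphi(n)}\Big)$$
*entries. The bounds match for all $\alpha\ge2$.*

*Proof of the upper bound.* Averaging over permutations of the eigenvalues shows that $\|A\|\ge\varphi(n)\operatorname{tr}(A)/n$ for SPSD $A$. In particular $\tau_k\le n\|G-G_k\|/\varphi(n)$. Put
$$r=\max\Big\{k,\ \Big\lceil\frac{n\varphi(k)}{(\alpha-1)\varphi(n)}\Big\rceil\Big\}.$$
If $r\ge n$, read all of $G$. Otherwise apply Theorem 2(a) with $r$ in place of $k$. This gives $0\preceq G-\tilde G_I\preceq\theta\,\mathrm{Id}$, where
$$\theta=\tau_r/r\le(\alpha-1)\|G-G_k\|/\varphi(k).$$

Let $\hat G$ be the best rank-$k$ approximation of $\tilde G_I$, so that $G-\hat G\succeq0$. Set $\xi_j=\lambda_j(G-\hat G)-\lambda_{j+k}(G)$, with eigenvalues of index above $n$ taken to be zero. Weyl's inequalities give three facts:

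- $\xi_j\ge0$, because $\hat G$ has rank at most $k$.
- $\xi_j\le\theta$, because $\lambda_j(G-\hat G)\le\theta+\lambda_{j+k}(\tilde G_I)$ and $\tilde G_I\preceq G$.
- $\sum_j\xi_j=\sum_{i\le k}\big(\lambda_i(G)-\lambda_i(\tilde G_I)\big)\le k\theta$.

By Ky Fan dominance, $\|\operatorname{diag}\xi\|\le\theta\varphi(k)$. Hence
$$\|G-\hat G\|\le\|G-G_k\|+\theta\varphi(k)\le\alpha\|G-G_k\| .$$

*Proof of the lower bound.* The algorithm must recover every kernel of rank at most $k$ exactly. On the zero kernel it must therefore read all $n$ diagonal entries.

For $k\ge2$ and $n\ge6$, apply Theorem 2(b) with parameter $k-1$ to the spectrum consisting of $k$ ones followed by zeros. Exact recovery then needs more than $n(k-1)/40$ entries. Together these bounds give $\Omega(nk)$.

Next put $y=n\varphi(k)/(\alpha\varphi(n))\le n$. If $y<200$, the bound $n$ is already $\Omega(ny)$. Otherwise let $r=\lfloor y/200\rfloor$, and let $\lambda$ consist of $k$ copies of $n$ followed by ones.

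Every $G\in\mathcal K(\lambda)$ has $\|G-G_k\|\le\varphi(n)$. Since $\tau_r(\lambda)/r\ge n/(2r)$,
$$\tfrac1{80}\|\Lambda^{[r]}\|\ge\frac{n\varphi(k)}{160\,r}>\alpha\varphi(n).$$
By Theorem 2(b), more than $nr/40=\Omega(ny)$ entries are needed. ∎

### Remarks and Discussion
*Relation to earlier work*

**Deterministic selection.**

- The methods of Deshpande and Rademacher [4], Guruswami and Sinop [5] and Osinsky [6] attain the factor $k+1$ by processing the whole matrix. Nuclear maximization [7] likewise needs all entries, or products with the whole matrix.
- Greedy pivoted Cholesky reads $O(nk)$ entries, but can need $\Omega(n)$ pivots to reach a fixed relative error [8].
- We know of no earlier deterministic algorithm that reads $o(n^2)$ entries and has a relative trace error factor independent of $n$.

**Deterministic algorithms that read few entries.** The closest work is that of Bhattacharjee et al. [9]. For SPSD kernels with entries bounded by one, they obtain additive spectral error $\varepsilon n$ from $O(n/\varepsilon^2)$ entries, and remark that derandomizing column sampling appears difficult. Our bounds need no normalization and scale with the tail of the spectrum.

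**Randomized algorithms.**

- Musco and Musco [10] obtain the spectral bound of Theorem 2(a), with constant probability, from $O(nk\log k)$ entries. Theorem 2(a) removes both the randomness and the logarithm.
- In the Frobenius norm, randomized algorithms reach a constant factor from $\tilde O(nk)$ entries [11, 12]. By Theorem 3, randomness therefore saves a factor of $\sqrt{n/k}$ in that norm, up to logarithms.

**Lower bounds.** Wang and Zhang [13] showed that the standard Nyström method needs on the order of $\sqrt{nk}$ columns for constant relative Frobenius error. Theorem 3 shows that the corresponding number of entries is needed by every deterministic method. Hiding a block among unread entries is the idea of the lower bound in [9], and coloring adversaries are used in equivalence class sorting [14].

**Sources of the technique.**

- Condition (2) is projection-cost preservation, due to Cohen et al. [15], who also construct such summaries deterministically from the full data.
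- Lemma 2 uses the barrier potentials of Batson, Spielman and Srivastava [16], moved by rank-one steps as in online row sampling [17].
- Sparsifying by repeated partial signing follows Reis and Rothvoss [18].
- Reducing in blocks of varying size goes back to Chazelle and Matoušek [19]. Randomized merging of kernel dictionaries appears in [20].

## 3 Algorithmic Implementation

### A Thinning Algorithm for Multi-Index Selection
*Lemmas 2–4 in terms of kernel entries*

```
INPUT:  entry access to G, rank r, size b as in Lemma 4
OUTPUT: weights w with at most b nonzero components

w ← (1, …, 1)
while N := |supp w| > b do
    m ← ⌈ b · min(n/N, N/b)^(1/3) ⌉
    cut supp w into blocks of between m and 2m−1 indices
    for each block B do
        K ← ( sqrt(w_i w_j) G_ij ) for i, j in B
        θ ← τ_r(K)/r;   δ ← sqrt(12r/|B|);   L ← K · pinv(K + θ Id)
        A[+] ← L/δ;   A[−] ← L/δ;   s ← 0;   σ ← 0
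        while some i has σ_i = 0 and A[+]_ii + A[−]_ii ≤ δ do
            for each of σ_i = +1 and σ_i = −1, form the updates
                A ← A − t/(1 + t A_ii) · A(:,i) A(i,:)
                    (t = δ + σ_i for A[+],  t = δ − σ_i for A[−])
                s ← s + σ_i L_ii
            keep the choice with smaller tr A[+] + tr A[−] + s²/δ³
        end while
        if σ has more entries +1 than −1 then σ ← −σ
        w_i ← (1 + σ_i) w_i for i in B
    end for
end while
```

### Cost and Limitations
*What the analysis does and does not give*

- The blocks in a round are independent and can be processed in parallel.
- The $k^4$ term in Theorem 1 comes only from the final selection. Osinsky's algorithm [6] finds $k$ indices with trace error at most $(k+1)\tau_k(K)$, in time cubic in the order of $K$. Using it in that step gives error at most $(1+\varepsilon)(k+1)\tau_k(G)$, by (1) and (2), in $O(nk^2/\varepsilon^4)$ operations. For fixed $\varepsilon$ this is the order of cost of the sorting rule.
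- The constant in Lemma 4 is large and has not been optimized. We report no experiments and make no claim about floating-point stability.
- We have not determined the best dependence on $\varepsilon$ in Theorem 1, or on $\alpha-1$ as $\alpha\to1$ in Theorem 3.

## Summary

- Deterministic thinning matches the expected trace error of determinantal sampling to within $1+\varepsilon$, with exactly $k$ landmarks and $O(nk/\varepsilon^2)$ entries.
- Among deterministic methods, the resulting Nyström approximation is minimax optimal up to constants, for every spectral bound and every unitarily invariant norm.
- The gap noted in [1] between $\sum_{i>k}\lambda_i$ and the Frobenius optimum $(\sum_{i>k}\lambda_i^2)^{1/2}$ cannot be closed deterministically at linear cost. Coming within a factor of two of that optimum takes $\Theta(n^{3/2}k^{1/2})$ entries.
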